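# The Best Efficiency Index of Sharma–Sharma Type Multipoint Methods Whose Weight Functions Involve $d$ Function Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the construction behind the eighth-order family of R. Sharma and J. R. Sharma can be carried. Their scheme is continued for any number of steps, each using their rational linear estimate of the derivative from the last three points. A step may carry any number of one-variable weights and one further weight involving $d$ function values. All weights are smooth functions of quotients of function values and equal one at the origin. For simple roots of scalar equations, we prove that the supremum of the efficiency index over this class is $2-(\kappa+o(1))/d$ as $d\to\infty$, where $\kappa=-2\sum_{j\ge3}\log(1-2^{-j})\approx0.5225$. We give an explicit family with rational weights and a matching bound for the whole class. If the scheme uses only products of one-variable weights, its maximal order with five evaluations is fifteen.

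## 1. Introduction

A central question about iterative solvers is how much accuracy a given number of evaluations can provide. We consider it for a simple root $r$ of a smooth real equation $f(x)=0$. Newton's method has order two with two evaluations, and King's family [1] has order four with three. Kung and Traub [2] reached order $2^{n-1}$ with $n$ evaluations and conjectured that no method without memory does better. Colbrook [3] has recently proved their conjecture.

Many optimal methods are obtained from a simple estimate of the derivative, corrected by weight functions. R. Sharma and J. R. Sharma [4], extending [5], took $x_1$ to be the Newton point of $x_0$ and set

$$x_2=x_1-\omega(\lambda)\frac{y_1}{f'(x_0)},\qquad x_3=x_2-W(\mu)\frac{f[x_0,x_1]\,y_2}{f[x_0,x_2]f[x_1,x_2]}. \tag{1.1}$$

Here $y_k=f(x_k)$, $\lambda=y_1/y_0$ and $\mu=y_2/y_0$. The order is eight if $\omega=1+2\lambda+4\lambda^2+O(\lambda^3)$ and $W=1+\mu+O(\mu^2)$. Two features of (1.1) stand out: the last derivative estimate needs only three points, and each weight involves only two function values.

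Several four-step schemes are known. For example, Sargolzaei and Soleymani [6] obtained order fourteen, and Soleymani and Sharifi [7] order fifteen. Artidiello et al. [8] reached order sixteen with weights of three variables, and Sharifi et al. [9] with weights of up to four. Zhanlav et al. [10] characterized the orders four and eight. These works treat a fixed number of steps, while the bound of [3] places no restriction on the weights. We know of no earlier bound on efficiency in terms of the number of variables in the weights.

In this paper, we continue (1.1) to $N$ steps:

$$x_1=x_0-\frac{y_0}{f'(x_0)},\qquad x_{k+1}=x_k-H_k\,\frac{f[x_{k-2},x_{k-1}]\,y_k}{f[x_{k-2},x_k]f[x_{k-1},x_k]}\quad(1\le k<N), \tag{1.2}$$

where $x_{-1}=x_0$. Each $H_k$ is a product of one-variable weights and one weight involving at most $d$ function values, all smooth and normalized as in Definition 2.1. Let $E_d$ be the supremum of the efficiency index over all such weights and all $N$. We prove that

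$$E_d=2-\frac{\kappa+o(1)}{d}\quad(d\to\infty),\qquad \kappa=-2\log\prod_{j\ge3}(1-2^{-j})\approx0.5225. \tag{1.3}$$

For comparison, an optimal method with $d$ function values and one derivative has index $2^{d/(d+1)}\approx2-1.386/d$. Our family reduces this gap by a factor of about $2.65$, and no choice of weights in (1.2) improves the constant. Inverse interpolation on the last $d$ points uses the points as well as the values, and its order is exponentially close to two [11]. Weights in (1.2) therefore cannot replace interpolation.

The paper is arranged as follows. Section 2 fixes the notation. The new family is constructed in Section 3 and analyzed in Section 4. Section 5 proves the matching bound. Four-step methods are treated in Section 6 and illustrated in Section 7. Section 8 concludes.

## 2. Basic Definitions

**Definition 2.1.** A method (1.2) has *width* $d$ if, for every $k$,

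$$H_k=U_k\prod_{0\le i<j\le k}W_{kij}(y_j/y_i), \tag{2.1}$$

where $U_k$ is a function of the quotients $y_j/y_i$ with $i<j$ in a fixed set $I_k\subset\{0,\dots,k\}$ of at most $d$ indices. The functions $U_k$ and $W_{kij}$ are independent of $f$, are $C^\infty$ near the origin, and equal one there.

Thus (1.1) has width zero, with $H_1=(1-\lambda)^2\omega(\lambda)$ and $H_2=W(\mu)$. A computation stops if it meets the root.

**Definition 2.2.** The *order* of a method is the largest $p$ such that $x_N-r=O(|x_0-r|^p)$ for every smooth $f$ with a simple root $r$. Its *efficiency index* is $p^{1/(N+1)}$. The supremum of this index over all methods of width $d$ is $E_d$.

Let $g(y)=\sum\alpha_my^m$ be the Taylor series of $f^{-1}$ at zero. Put $\varepsilon=y_0$ and $t_k=y_k/y_{k-1}$, and write $x_{k+1}=x_k-h_ky_k$. Then $h_0=g'(y_0)$ and

$$g[y_k,y_{k+1}]=\frac{h_k}{1-t_{k+1}},\qquad g[y_{k},y_{k+2}]=\frac{h_{k}+h_{k+1}t_{k+1}}{1-t_{k+1}t_{k+2}},\qquad h_k=H_k\frac{g[y_{k-2},y_k]\,g[y_{k-1},y_k]}{g[y_{k-2},y_{k-1}]}. \tag{2.2}$$

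By induction, $h_k/h_0$ is a smooth function of $t_1,\dots,t_k$ equal to one at the origin, and $t_{k+1}=(g[y_k,0]-h_k)f[x_{k+1},r]$ is a smooth function of $\varepsilon$ vanishing at zero. Its Taylor coefficients are polynomials in $1/\alpha_1$ and the $\alpha_m$.

We may therefore treat the $\alpha_m$ as indeterminates and work in $\mathcal O=\mathbb R(\alpha_0,\alpha_1,\dots)[[\varepsilon]]$ and its fraction field. Let $v$ denote the valuation, that is, the order of vanishing in $\varepsilon$. Put

$$v_k=v(y_k),\qquad S_k=1+v_0+\dots+v_{k-1},\qquad\delta_k=S_k-v_k,\qquad s_k=2^{-k}S_k .$$

The $v_k$ increase strictly. Every finite list of coefficients with $\alpha_1\neq0$ arises from some $f$, so the order of the method is $v_N$. Also $s_1=1$ and

$$s_{k+1}=s_k-2^{-k-1}\delta_k=s_k\Bigl(1-\frac{\delta_k}{2S_k}\Bigr). \tag{2.3}$$

We write $Q_M=\prod_{m=2}^M(1-2^{-m-1})$ and $Q=\lim Q_M=0.7701\ldots$, so that $\kappa=-2\log Q$.

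Let $\mathbb F_i$ be the field generated by $\varepsilon$, $x_0$, $h_0$ and the real power series in $t_1,\dots,t_i$. It contains $y_0,\dots,y_i$ and $x_0,\dots,x_{i+1}$. For $j\ge1$ define

$$\pi_j(y)=(y-y_0)\prod_{i=0}^{j-1}(y-y_i)=\sum_m\pi_{jm}y^m,\qquad D_j=\sum_m\pi_{jm}\frac{\partial}{\partial\alpha_m}.$$

These derivations are an infinitesimal form of the classical perturbation by a polynomial vanishing on the data [12].

**Lemma 2.3.** *The derivation $D_j$ does not lower valuations, vanishes on $\mathbb F_{j-1}$, and satisfies $v(D_jy_j)=S_j$. Consequently $y_j\ne0$ and $\delta_j\ge0$.*

*Proof.* The first assertion holds because $\pi_{jm}\in\mathcal O$. The double root of $\pi_j$ gives $D_jx_0=D_jh_0=0$. If $D_j$ vanishes on $\mathbb F_{i-1}$, then
$$0=D_jx_i=\pi_j(y_i)+g'(y_i)D_jy_i .$$
For $i<j$ this shows that $D_j$ vanishes on $\mathbb F_i$. For $i=j$ it gives $v(D_jy_j)=v(\pi_j(y_j))=S_j$. ∎

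## 3. The Method

We maintain a polynomial $q_k$ approximating $g$ and take $x_{k+1}=q_k(0)$. Its coefficients of degrees $2,3,\dots$ are erased one at a time and recovered from new function values. This removes the old values from the weights.

Fix integers $M\ge2$, $L>M+1$ and $T>ML$. For $1\le k<L$, let $q_k$ be the interpolation polynomial of $g$ at $y_0,\dots,y_k$. The remaining steps form cycles with bases $b=0,T,2T,\dots$. The cycle with base $b$ covers $b+L\le k<b+T+L$ and starts from the interpolation polynomial at $y_b,\dots,y_{b+L}$. Within it, put
$$\Pi_k(y)=\prod_{i=b}^k(1-y/y_i).$$

**Phase $m$, for $2\le m\le M$.** This phase covers $b+(m-1)L\le k<b+mL$. At its first index $j$, let $A$ be the coefficient of $y^m$ in $q_j$ and make the replacement

$$q_j\ \longleftarrow\ q_j-Ay^m\Pi_j. \tag{3.1}$$

For each $k$ in the phase, write $q_k=q_k(0)+q_k^-+q_k^+$, where $q_k^-$ contains the degrees $1,\dots,m$ and $q_k^+$ the higher degrees. Let $\Omega_k$ be $\Pi_k$ times the Taylor polynomial of degree $m$ of $1/\Pi_k$. Then $\Omega_k\equiv1\pmod{y^{m+1}}$. Define

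$$q_{k+1}=q_k-q_k^-(y_{k+1})\frac{\Pi_k}{\Pi_k(y_{k+1})}-q_k^+(y_{k+1})\frac{\Omega_k}{\Omega_k(y_{k+1})}. \tag{3.2}$$

**Final phase.** At $j=b+ML$, delete the terms of $q_j$ of degree above $M$. For the rest of the cycle, use (3.2) with $\Omega_k=\Pi_k$.

**Lemma 3.1.** *This procedure is a method (1.2) of width $T+ML+3$ with rational weights.*

*Proof.* Let $\mathfrak m_b$ be the set of real rational functions of $t_{b+1},t_{b+2},\dots$ that are regular and zero at the origin. Call $q_k$ *$(\sigma,b)$-normal* if
$$q_k(y_kz)-q_k(0)\in\sigma y_k\,(z+\mathfrak m_b[z]).$$
Two facts hold in every cycle with base at least $b$.

First, (3.1), (3.2) and truncation preserve normality, and (3.2) gives $h_{k+1}\in\sigma(1+\mathfrak m_b)$. Indeed, $\Pi_j(y_jz)$ has coefficients regular at the origin, while $\Pi_k(y_{k+1}z)$ and $\Omega_k(y_{k+1}z)$ lie in $1+\mathfrak m_b[z]$.

Second, suppose that the consecutive slopes $g[y_i,y_{i+1}]$ at the nodes of an interpolation polynomial $q_k$ lie in $\sigma(1+\mathfrak m_b)$. The recurrence for divided differences gives
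$$g[y_i,\dots,y_{i+u}]\in\frac{\sigma\,\mathfrak m_b}{y_i\cdots y_{i+u-2}}\qquad(u\ge2).$$
Newton's formula, with the nodes ordered $y_k,y_{k-1},\dots$, then shows that $q_k$ is normal and that $h_k\in\sigma(1+\mathfrak m_b)$.

In phase $m$, the last term of (3.2) does not affect the degrees $1,\dots,m$. These coefficients therefore evolve linearly among themselves, using only $y_b,y_{b+1},\dots$. The replacement (3.1) resets degree $m$ to zero and leaves the lower degrees unchanged.

Let $\sigma$ be the linear coefficient of the initial polynomial of the cycle. It follows that, apart from its constant term, the truncated $q_{b+ML}$ is the polynomial we would have obtained by starting from $\sigma y$. Hence it is $(\sigma,b)$-normal.

By the two facts, $h_k\in\sigma(1+\mathfrak m_b)$ from $k=b+ML+1$ to the end of the next cycle. The factor $\sigma$ cancels in (2.2), so
$$H_k\in1+\mathfrak m_b\qquad(b+ML+3\le k\le b+T+ML+2).$$
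Such a weight involves only $y_b,\dots,y_k$. For $k\le ML+2$, apply the two facts with $b=0$ and $\sigma=h_0$. ∎

## 4. Convergence of the Method

**Theorem 4.1.** *Fix $M\ge2$ and let $L\to\infty$. Uniformly in $T>ML$ and in the base $b$, the method of Section 3 satisfies*
$$s_{b+T+L+1}\ge\bigl(Q_M(1-2^{-M})-o(1)\bigr)s_{b+L+1}.$$
*Consequently $\limsup_{d\to\infty}d(2-E_d)\le\kappa$.*

*Proof.* We assume $S_b=o(S_{b+L+1})$. This is clear for $b=0$, and we shall verify it for the following cycle. Put $V_k=\prod_{i=b}^k(y-y_i)$. Then $v(V_k(0))=S_{k+1}-S_b$. Note also that $v_{k+1}=v((g-q_k)(0))$.

*Phase $m$.* Let $j$ be its first index. Suppose that $g-q_j\in V_j\mathcal O[[y]]$ before (3.1), as holds at the start of the cycle. Then $A\in\mathcal O$. We claim that, until the next replacement or truncation,

$$g-q_k=V_k\Bigl(\Phi_k+\frac{A\rho_k}{V_j(0)}\Bigr),\qquad\Phi_k\in\mathcal O[[y]], \tag{4.1}$$

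where $\rho_k(y)$ is the divided difference of $y^m$ at $y_{j+1},\dots,y_k,y$. For $k=j$ this is (3.1).

Assume (4.1) up to $k=j+i$. We have $\rho_k(0)=0$ if $i=0$ or $i>m$, and $v(\rho_k(0))\ge(m-i)v_{j+1}$ otherwise. The case $i=0$ gives $S_{j+1}-v_{j+1}\le S_b$. Using this in the other cases, we obtain

$$\delta_{k+1}\le S_b\quad(i\ne m),\qquad\delta_{k+1}\le S_{j+1}\quad(i=m). \tag{4.2}$$

If $\Omega_k$ were replaced by $\Pi_k$, then (3.2) would be Newton's interpolation update, because $g(y_{k+1})=q_k(0)$. That update changes an error $V_k\Psi$ into $V_{k+1}\Psi[y_{k+1},y]$ and so preserves (4.1). It remains to show that

$$q_k^+(y_{k+1})\Bigl(\frac{\Omega_k}{\Omega_k(y_{k+1})}-\frac{\Pi_k}{\Pi_k(y_{k+1})}\Bigr) \tag{4.3}$$

lies in $V_{k+1}\mathcal O[y]$. Since it vanishes at $y_b,\dots,y_{k+1}$, it suffices to show that its coefficients lie in $\mathcal O$.

The denominators in (4.3) are units. The coefficients of $\Omega_k$ and $\Pi_k$ have valuation at least $-S_{k+1}-mv_k$. By (4.1), $q_k+A\Pi_jR\in\mathcal O[[y]]$, where $R$ is zero or a form of degree $m$ in $y,y_{j+1},\dots,y_k$ with integer coefficients. Thus, for $u\ge1$, the coefficient of $y^{m+u}$ in $q_k$ has valuation at least $-uv_j$. Hence
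$$v(q_k^+(y_{k+1}))\ge(m+1)v_{k+1}-v_j .$$
As $2v_k\le S_{k+1}$ and $2v_j\le S_{j+1}$, it is enough that
$$mS_{k+1}\ge2(m+1)\delta_{k+1}+S_{j+1}.$$
For $i\ne m$ this follows from (4.2), since $m\ge2$ and $S_b=o(S_{j+1})$. For $i=m$ we have $S_{k+1}\ge2^m(S_{j+1}-S_b)$, and it follows from $m2^m>2m+3$. This proves (4.1).

At the end of the phase $\rho_k=0$, so the starting hypothesis holds again. By (2.3) and (4.2),

$$s_{j+L+1}\ge(1-2^{-m-1}-o(1))\,s_{j+1}. \tag{4.4}$$

*Final phase.* After the truncation at $j=b+ML$,
$$\Psi:=\frac{g-q_j}{\Pi_j}\in V_j(0)\,\mathcal O[[y]]+\frac{y^{M+1}}{\Pi_j}\,\mathcal O[y].$$
In the second summand, the coefficient of $y^u$ has valuation at least $(M+1-u)v_j$. For $k=j+i$, Newton's updates give
$$(g-q_k)(0)=\pm\,y_{j+1}\cdots y_k\,\Psi[y_{j+1},\dots,y_k,0].$$
Since $S_{j+1}=2v_j+\delta_j$ and $\delta_j\le S_b$, we get
$$\delta_{k+1}\le\max\{S_b,\ S_{j+1}-(M+1-i)v_j\}\le S_b+\tfrac12\max\{0,\,i-M+1\}\,S_{j+1}.$$
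Summation in (2.3) yields

$$s_{b+T+L+1}\ge(1-2^{-M}-o(1))\,s_{j+1}. \tag{4.5}$$

In particular $s_{b+T+L+1}\ge s_{b+T}/2$. So $S_{b+T}\le2^{-L}S_{b+T+L+1}$, which is our assumption for the next cycle. Multiplying the inequalities (4.4) and (4.5) proves the first assertion.

For $N=b+L+1$, (4.2) gives $v_N\ge S_N/2$. Take $L=\lfloor\sqrt d\rfloor$ and $T=d-ML-3$, and let $b\to\infty$. By Lemma 3.1,
$$E_d\ge2\bigl(Q_M(1-2^{-M})-o(1)\bigr)^{1/T}.$$
Letting $d\to\infty$ and then $M\to\infty$ completes the proof. ∎

## 5. Optimality of the Method

We now show that every method of width $d$ suffers the same losses. We use two tools.

The first is an exact identity. Put

$$P(y)=\frac{\alpha_1}{g[y,0]}=1+\sum_{m\ge2}\beta_my^{m-1},\qquad K(y,z)=1-yz\sum_{m\ge3}\beta_m\frac{y^{m-2}-z^{m-2}}{y-z}.$$

Then $g[y,z]=\alpha_1K(y,z)/(P(y)P(z))$, and (2.2) becomes

$$X_k:=\log\frac{H_k}{1-t_{k+1}}=\log\frac{P(y_k)}{P(y_{k+1})}+\log\frac{K(y_{k-2},y_{k-1})K(y_k,y_{k+1})}{K(y_{k-2},y_k)K(y_{k-1},y_k)}. \tag{5.1}$$

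The sum $\beta_m+\alpha_m/\alpha_1$ is a polynomial in $\alpha_2/\alpha_1,\dots,\alpha_{m-1}/\alpha_1$. Also $v(\pi_{jm})=S_{j-m}$ for $j>m$. Hence

$$v(D_j\beta_m)=S_{j-m}\qquad(j>m\ge2). \tag{5.2}$$

The second tool varies one function value at a time. Given $1\le a\le n\le N$, form the matrix $Z=(D_jy_i/y_i)_{a\le j,i\le n}$. By Lemma 2.3 it is upper triangular over $\mathcal O$, with diagonal valuations $\delta_j$. Define

$$\theta_l=\sum_j(Z^{-1})_{lj}D_j\qquad(a\le l\le n).$$

Then $\theta_ly_l=y_l$, and $\theta_ly_i=0$ for all other $i\le n$. Thus $\theta_l$ vanishes on $\mathbb F_{l-1}$ and preserves each $\mathbb F_i$ with $i\le n$. Jacobi's formula for the minors of an inverse, applied to a leading block of $Z$, gives

$$v(\text{any minor of }Z^{-1}\text{ with column indices}\le u)\ge-(\delta_a+\dots+\delta_u). \tag{5.3}$$

**Theorem 5.1.** *Let $\eta>0$, $Q<Q'<1$ and $w=\lceil(1+\eta)d\rceil$. If $d$ is sufficiently large, every method (1.2) of width $d$ satisfies*
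$$s_{a+w}\le Q's_a\qquad(1\le a\le N-w).$$

*Proof.* Fix $M\ge8$ with $Q_M<Q'$. Suppose there are counterexamples with $d\to\infty$. All limits below refer to this sequence. Since $Q'>3/4$, (2.3) gives, for $a\le j<a+w$,

$$v_j\ge\tfrac12S_j,\qquad S_{j+1}\ge\tfrac32S_j,\qquad\sum_{j=a}^{a+w-1}\frac{\delta_j}{S_j}<1. \tag{5.4}$$

*Step 1: choice of indices.* Cut these $w$ indices into blocks of length $\ell=\lfloor\log\log d\rfloor$, discarding any remainder. Call a block *quiet* if $\sum\delta_j/S_j\le4^{-\ell}$ on it. Call an index *interior* if it lies in a quiet block at distance at least $\sqrt\ell$ from both ends. At most $4^\ell$ blocks are not quiet, so $(1+\eta-o(1))d$ indices are interior.

In the last quiet block, take a maximal set of interior indices $k$ at mutual distances at least $\sqrt\ell$. Each $I_k$ has at most $d$ elements. So for some earlier quiet block, a proportion at least $\eta/(1+\eta)-o(1)$ of the pairs $(k,l)$, with $l$ interior to that block, satisfy $l\notin I_k$.

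By the Kővári–Sós–Turán theorem [13], a bipartite graph with density bounded away from zero and both classes sufficiently large contains a complete bipartite graph with $M$ vertices on each side. We can therefore select
$$k_1>\dots>k_M,\qquad l_2<\dots<l_M$$
such that no selected $l$ belongs to $I_k$ for a selected $k$.

Define the $\theta_i$ with $n$ the last index of the last quiet block. For each selected $k$, quietness and (5.4) give
$$\delta_a+\dots+\delta_n=o(S_k),\qquad S_{l_M}=o(S_k),\qquad v_{k+i}\sim S_{k+i}\sim2^iS_k\quad(i\in\mathbb Z\text{ fixed}).$$
By (5.3), each $\theta_i$ lowers valuations by only $o(S_k)$.

*Step 2: the omitted values hardly affect the $\beta_m$.* We prove that, for each selected $l$,

$$v(\theta_l\beta_m)>S_{l_M}\qquad(2\le m\le M). \tag{5.5}$$

At a selected $k$, call a quantity $u$ *small* if $\liminf v(u)/S_k>0$, and *negligible* if $v(u)/S_k\to\infty$. A quantity that is small at $k_i$ is negligible at $k_{i+1},\dots,k_M$.

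Since $l\notin I_k$, (2.1) gives

$$\theta_{k-1}\theta_{k-2}\theta_lX_k=0,\qquad\theta_{k+1}\theta_lX_k=0,\qquad\theta_k\theta_lX_k=\psi(y_k/y_l), \tag{5.6}$$

where $\psi$ is a real power series without constant term.

Expand the right side of (5.1) as $\sum\Phi_YY$. Here $Y$ runs over the monomials in $y_{k-2},y_{k-1},y_k,y_{k+1}$, and $\Phi_Y$ is a polynomial in the $\beta_m$. Assign to these four variables the additive *sizes* $\frac14,\frac12,1,2$. Then $v(Y)=(1+o(1))\operatorname{size}(Y)S_k$.

The series $g$ differs from its Hermite interpolant at $y_0,y_0,y_1,\dots,y_{k-3}$ by an element of $\pi_{k-2}\mathcal O[[y]]$. Hence each fixed $\Phi_Y$ is an element of $\mathbb F_{k-3}$ plus a small quantity. For $\Theta\in\{\theta_{k-1}\theta_{k-2},\theta_k,\theta_{k+1}\}$, the product rule gives

$$\Theta\theta_l(\Phi_YY)=(\Theta Y)\,\theta_l\Phi_Y+Y\cdot(\text{small}). \tag{5.7}$$

If $\theta_l\Phi_Y$ is negligible, so is this whole term. The monomials of size greater than that of $Y$ together contribute $Y\cdot(\text{small})$. We draw three conclusions.

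**(a)** *Let $m\ge3$, and let $\theta_l\beta_3,\dots,\theta_l\beta_{m-1}$ be negligible. If $5\le m\le7$, assume also that $\theta_l\beta_2\in\mathbb Ry_l^{-1}+(\text{negligible})$. If $m\ge8$, assume that $\theta_l\beta_2$ is negligible. Then $\theta_l\beta_m$ is small.*

Take $\Theta=\theta_{k-1}\theta_{k-2}$ and $Y=y_{k-2}^{m-2}y_{k-1}$, which has size $m/4$. Then $\Theta Y=(m-2)Y$, and $\Phi_Y+\beta_m$ is a polynomial in $\beta_3,\dots,\beta_{m-1}$. The other terms of size at most $m/4$ that come from $K$ involve only $\beta_3,\dots,\beta_{m-1}$, so they contribute negligibly.

Now consider the terms of size at most $m/4$ that come from $P$.

- For $m=3$ there are none.
- For $m=4$ there is only $\beta_2y_k$. It has the same size as $Y$, and $\Theta y_k=0$.
- For $5\le m\le7$ there is again only $\beta_2y_k$, and $\Theta\theta_l\beta_2$ is negligible.
- For $m\ge8$ these terms involve only $\beta_2,\dots,\beta_{m-1}$ and contribute negligibly.

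In each case (5.6) and (5.7) prove (a).

**(b)** *If $\theta_l\beta_3$ and $\theta_l\beta_4$ are negligible, then $\theta_l\beta_2\in\mathbb Ry_l^{-1}+(\text{small})$.*

With $\Theta=\theta_k$ we obtain $y_k(\theta_l\beta_2+\text{small})=\psi(y_k/y_l)$. The nonlinear terms of $\psi$ have valuation at least $(2-o(1))S_k$.

**(c)** *If $\theta_l\beta_3,\dots,\theta_l\beta_7$ are negligible and $\theta_l\beta_2\in\mathbb Ry_l^{-1}+(\text{negligible})$, then $\theta_l\beta_2$ is small.*

Take $\Theta=\theta_{k+1}$. All terms of size below two contribute negligibly. The only monomial of size two not annihilated by $\Theta$ is $y_{k+1}$, and its coefficient is $-\beta_2$.

At $k_1,\dots,k_M$ in succession, apply (a) for $m=3,4$, then (b), then (a) for $m=5,6,7$, then (c), and finally (a) for $m=8,\dots,M$. This proves (5.5).

*Step 3: each $\beta_m$ forces a separate loss.* We construct derivations $\xi_m$ and distinct indices $j_m$, for $m=2,\dots,M$. Given $j_2,\dots,j_{m-1}$, choose
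$$\xi_m=\sum_{i=2}^m\gamma_i\theta_{l_i}=\sum_jc_jD_j,\qquad\min_iv(\gamma_i)=0,\qquad c_{j_2}=\dots=c_{j_{m-1}}=0.$$
This is possible because there are $m-2$ homogeneous equations in $m-1$ unknowns. The row $(c_j)Z$ has entries $\gamma_i$ at the positions $l_i$ and zeros elsewhere. In particular, $v(c_j)\le0$ for some $j\le l_M$.

For $2\le u\le m$, let $J_u$ be the set of indices minimizing $v(c_j)+S_{j-u}$. The minimum is at most $S_{l_M}$, whereas $v(\xi_m\beta_u)>S_{l_M}$ by (5.5). By (5.2) the lowest terms must cancel, so $|J_u|\ge2$.

These sets are ordered, like the edges of a Newton polygon. If $i\in J_u$ and $j\in J_{u+1}$, adding the two minimality inequalities gives $v_{i-u-1}\le v_{j-u-1}$, so $i\le j$. The union of the $J_u$ thus has at least $m$ elements. Choose $j_m$ in some $J_u$ and outside $\{l_2,\dots,l_m\}$. Then

$$v(c_{j_m})\le S_{l_M}-S_{j_m-m}. \tag{5.8}$$

Since $c_{j_m}\ne0$, the index $j_m$ is new.

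The entry of $(c_j)Z$ at $j_m$ vanishes, so $v(c_i)\le v(c_{j_m})+\delta_{j_m}$ for some $i<j_m$. Minimality and (5.4) give
$$\delta_{j_m}\ge S_{j_m-u}-S_{i-u}\ge v_{j_m-u-1}\ge2^{-M-2}S_{j_m}.$$
Hence $j_m$ is in no quiet block. As $j_m\ge l_2$, it lies beyond the block containing the $l_i$, and so $S_{l_M}=o(S_{j_m})$. Because $S_{j_m-m}\ge2^{-m}S_{j_m}$, (5.8) yields
$$v(c_{j_m})\le-2\tau_mS_{j_m},\qquad\tau_m=2^{-m-1}-o(1),\quad 0<\tau_m\le\tfrac18 .$$

For any $u$ with $a\le u\le n$, consider the coefficient matrix with rows $\xi_m$ and columns $j_m$, restricted to those $m$ with $j_m\le u$. It is triangular. Its rows are $\mathcal O$-linear combinations of rows of $Z^{-1}$. By (5.3),

$$\delta_a+\dots+\delta_u\ge\sum_{m:\ j_m\le u}2\tau_mS_{j_m}. \tag{5.9}$$

*Step 4: multiplication of the losses.* Treat the $m$ in increasing order of $j_m$. By (5.9) we can choose $\delta_{jm}\ge0$, zero for $j>j_m$, such that
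$$\sum_m\delta_{jm}\le\delta_j,\qquad\sum_{j\ge a}\delta_{jm}=2\tau_mS_{j_m}.$$
For a given $m$, put $x=\delta_{j_mm}/(2S_{j_m})\le\tau_m$. Since $S_j\le\frac23S_{j_m}$ for $j<j_m$,
$$\prod_j\Bigl(1-\frac{\delta_{jm}}{2S_j}\Bigr)\le(1-x)e^{-3(\tau_m-x)/2}\le1-\tau_m .$$
The last inequality holds because $(1-x)e^{3x/2}$ increases on $[0,\frac13]$.

Finally, $1-\delta_j/(2S_j)\le\prod_m(1-\delta_{jm}/(2S_j))$. By (2.3),
$$s_{a+w}/s_a\le\prod_{m=2}^M(1-\tau_m)=Q_M+o(1)<Q',$$
a contradiction. ∎

**Theorem 5.2.** *For the methods (1.2) with weights as in Definition 2.1,*
$$\lim_{d\to\infty}d(2-E_d)=\kappa .$$
*Moreover $E_d<2$ for every $d$, so a fixed width permits the order $2^N$ for only finitely many $N$.*

*Proof.* For large $d$, Theorem 5.1 and the inequality $(Q')^2>\frac12$ give
$$v_N\le S_N\le2^N(Q')^{\lfloor(N-1)/w\rfloor}\le\bigl(2(Q')^{1/w}\bigr)^{N+1}.$$
Thus $E_d\le2(Q')^{1/w}$. Letting $\eta\to0$ and $Q'\to Q$ gives $\liminf d(2-E_d)\ge\kappa$, and Theorem 4.1 gives the reverse bound. Since $E_d$ is nondecreasing in $d$, it is always below two. The last assertion follows because $2^{N/(N+1)}\to2$. ∎

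## 6. Some Particular Forms

We now take $N=4$, which costs five evaluations. Recall that $\lambda=t_1$ and $\mu=t_1t_2$, and put $\nu=y_3/y_0$.

### 6.1. The error relation

The Newton step gives
$$(1-\lambda)^{-1}=\frac{P(y_0)K(y_0,y_1)}{P(y_1)K(y_0,y_0)},$$
whence $\beta_2\varepsilon=\lambda+2\lambda^2-2\beta_3\varepsilon^2+O(\varepsilon^3)$. If $v_2=4$, then (5.1) gives

$$\begin{aligned}X_1&=\lambda^2+2\lambda^3-\beta_3\varepsilon^2-2\beta_4\varepsilon^3+O(\varepsilon^4),\\ X_2&=\lambda\mu-\lambda(\beta_3\varepsilon^2+\beta_4\varepsilon^3)+O(\varepsilon^5).\end{aligned} \tag{6.1}$$

If also $v_3=8$, then $X_3=-\lambda\mu\beta_3\varepsilon^2+O(\varepsilon^8)$. Eliminating $\beta_3$ and $\beta_4$, we obtain

$$\log\frac{H_3}{1-t_4}=2\nu+2\mu\log H_2-\mu^2-2\lambda\mu^2-\lambda\mu(\log H_1-\lambda^2-2\lambda^3)+O(\varepsilon^8). \tag{6.2}$$

### 6.2. Forms of methods

**Method 1.** Take any member of the eighth-order family (1.1) with smooth weights and append the step with
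$$H_3=1+\mu^2 .$$
The right side of (6.2) is $\mu^2+O(\varepsilon^7)$. So $t_4=O(\varepsilon^7)$, and this method of width zero has order at least fifteen.

**Method 2.** Take
$$H_1=\frac{(1-\lambda)^2}{1-2\lambda},\qquad H_2=1+\frac{\mu}{1-\lambda},\qquad H_3=1+\mu^2+2\nu .$$
The weight $H_1$ gives Ostrowski's step, so $v_2=4$. Then (6.1) gives $v_3=8$, and (6.2) gives $t_4=O(\varepsilon^8)$. This method has width three and order sixteen.

**Theorem 6.1.** *Among methods (1.2) of width zero, the maximal order for $N=4$ is fifteen. For $N\ge4$, none has order $2^N$.*

*Proof.* By Method 1 and (2.3), it suffices to exclude $v_4=16$. In that case $\delta_1=\delta_2=\delta_3=0$, so $t_1,t_2,t_3,t_4$ have valuations $1,2,4,8$. By (5.3), the derivations $\theta_1,\theta_2,\theta_3$, formed with $a=1$ and $n=3$, do not lower valuations.

A suitable polynomial in these derivations isolates any one of the finitely many monomials in $t_1,t_2,t_3$ of valuation below eight. The two sides of (6.2) must therefore have the same coefficient of $\lambda\mu^2=t_1^3t_2^2$.

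For width zero, every monomial of $\log H_k$ is a power of a single product $t_{i+1}\cdots t_j$. So $t_1^3t_2^2$ is absent from $\log H_3$, and $t_1^2t_2$ is absent from $\log H_2$. The two coefficients are $0$ and $-2$, a contradiction. ∎

## 7. Numerical Example

Let $f(x)=x+x^2$, $r=0$ and $x_0=0.1$. In Method 1 we take $\omega=1/(1-2\lambda)$ and $W=1+\mu$. One iteration gives the following errors.

| Method | $x_1-r$ | $x_2-r$ | $x_3-r$ | $x_4-r$ |
|---|---|---|---|---|
| 1 | $8.3\times10^{-3}$ | $6.8\times10^{-5}$ | $1.3\times10^{-8}$ | $2.5\times10^{-15}$ |
| 2 | $8.3\times10^{-3}$ | $6.8\times10^{-5}$ | $9.6\times10^{-9}$ | $1.3\times10^{-16}$ |

## 8. Conclusions

Within the scheme (1.2), eight is the last optimal order attainable with products of smooth one-variable weights. If each step may also carry a weight involving $d$ function values, the best efficiency index is $2-(\kappa+o(1))/d$. The constant arises because, about once every $d$ steps, the method must recover each coefficient $\beta_m$ from new values, which multiplies the order by $1-2^{-m-1}$.

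These results concern the three-point derivative estimate in (1.2), and they count evaluations but not arithmetic operations. The value of $E_d$ for a given finite $d$, including $d=0$, remains open.

## References

[1] R. F. King, "A family of fourth order methods for nonlinear equations," *SIAM Journal on Numerical Analysis*, vol. 10, pp. 876–879, 1973.

[2] H. T. Kung and J. F. Traub, "Optimal order of one-point and multipoint iteration," *Journal of the ACM*, vol. 21, pp. 643–651, 1974.

[3] M. J. Colbrook, "Adversarial Wronskians: a proof of the Kung–Traub conjecture," arXiv:2610.40660, 2026.

[4] R. Sharma and J. R. Sharma, "An efficient family of root-finding methods with optimal eighth-order convergence," *Advances in Numerical Analysis*, 2012.

[5] J. R. Sharma and R. Sharma, "A new family of modified Ostrowski's methods with accelerated eighth order convergence," *Numerical Algorithms*, vol. 54, pp. 445–458, 2010.

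[6] P. Sargolzaei and F. Soleymani, "Accurate fourteenth-order methods for solving nonlinear equations," *Numerical Algorithms*, vol. 58, pp. 513–527, 2011.

[7] F. Soleymani and M. Sharifi, "On a class of fifteenth-order iterative formulas for simple roots," *International Electronic Journal of Pure and Applied Mathematics*, vol. 3, 2011.

[8] S. Artidiello, A. Cordero, J. R. Torregrosa, and M. P. Vassileva, "Optimal high-order methods for solving nonlinear equations," *Journal of Applied Mathematics*, Article ID 591638, 2014.

[9] S. Sharifi, M. Salimi, S. Siegmund, and T. Lotfi, "A new class of optimal four-point methods with convergence order 16 for solving nonlinear equations," arXiv:1410.2633, 2014.

[10] T. Zhanlav, O. Chuluunbaatar, and V. Ulziibayar, "Generating function approach to the derivation of higher-order iterative methods for solving nonlinear equations," *EPJ Web of Conferences*, vol. 173, 03024, 2018.

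[11] J. F. Traub, *Iterative Methods for the Solution of Equations*, Prentice-Hall, 1964.

[12] R. Brent, S. Winograd, and P. Wolfe, "Optimal iterative processes for root-finding," *Numerische Mathematik*, vol. 20, pp. 327–341, 1973.

[13] T. Kővári, V. T. Sós, and P. Turán, "On a problem of K. Zarankiewicz," *Colloquium Mathematicum*, vol. 3, pp. 50–57, 1954.
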